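\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{D_{kl}}
\newcommand{\Was}{\mathsf{W}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\sgn}{\operatorname{sign}}
\begin{document}

\title{Optimal Generalization Rates and a Mixing-Time Threshold for Decentralized Federated Edge Learning over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning over Gaussian channels, each of $N$ devices holds $n$ samples and receives its own channel noise. We ask when the average model is protected against overfitting by the noise of all devices together. For Lipschitz losses, with no convexity or smoothness, the answer depends on $\eta L\tau/s$, where $\eta$ is the learning rate, $L$ the Lipschitz constant, $\tau$ the mixing time of the topology and $s$ the smallest noise level. If this ratio is at most $1/10$, the generalization error of an $R$-sub-Gaussian loss after $T$ rounds is $O(R\eta L\sqrt T/(n\sigma))$, where $\sigma^2$ is the total noise variance. This rate is optimal on every topology. It improves the bound of Wu, Xu, Yu and Liu by a factor of order $\sqrt n$ and removes its dimension, topology and heterogeneity terms. Some such condition is necessary: once the ratio exceeds an absolute constant, their bound is false. We prove a replacement that holds for all learning rates. For a fixed mixing time, the worst-case dependence on $N$ jumps from $N^{-1/2}$ to $N^{-1/4}$, up to a logarithm.
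\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} edge learning trains a model on data that stay on mobile devices. In Centralized Federated Learning (CFL) a server aggregates the local models. In Decentralized Federated Learning (DFL) each device averages with its neighbors over wireless links. The links add noise, which slows training but also limits how much the model can memorize.

The main difficulty in DFL is to decide whose noise protects a given sample. The average model contains the noise of all $N$ devices, which suggests a gain of $\sqrt N$ over a single device. We call this gain \emph{noise pooling}. However, gradients are computed at the local models. A group of devices can therefore pick up information about a sample and amplify it before it is diluted in the network.

Several lines of work bear on this question. For noisy gradient methods on one machine, \cite{pensia} proves a bound of order $n^{-1/2}$ and \cite{mou,li,wgc} prove bounds of order $n^{-1}$. Applied to the vector of all local models, these arguments protect a sample only by the noise of its own device, so the bounds do not decrease with $N$. Pooling is obtained in \cite{sefid} for Langevin dynamics with a server. Related gains in differential privacy, against observers inside a gossip network, are studied in \cite{muff,koskela}. Stability analyses of decentralized SGD \cite{sun,zhu,lebars,wang26} treat noiseless links and use convexity or regularity of the gradient. The closest work is that of Wu, Xu, Yu and Liu \cite{wu}. Their main theorem asserts a pooled bound of order $n^{-1/2}$ for DFL with Lipschitz losses, with further terms that grow with the dimension, the data heterogeneity and the sparsity of the topology.

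This paper works in the model of \cite{wu}. Below a threshold on the learning rate, we prove a pooled bound of order $n^{-1}$ without those further terms (Theorem~\ref{thm1}). For arbitrary learning rates, we prove that a gain of $N^{1/4}$ survives on rapidly mixing topologies (Theorem~\ref{thm2}). We then show that the first bound is optimal (Theorem~\ref{thm3}), and that neither the order of the threshold nor the exponent $1/4$ can be improved (Theorem~\ref{thm4}). The last result disproves \cite[Theorem~2]{wu} as stated. It does not concern the CFL bound of that paper.

\section{Theoretical Framework}
\subsection{Problem Formulation}
There are $N\ge2$ devices. Device $i$ holds $S_i=(Z^i_1,\dots,Z^i_n)$, drawn i.i.d.\ from $\mu_i$. The datasets are independent, the $\mu_i$ are arbitrary, and $S=(S_1,\dots,S_N)$. For a measurable loss $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$, write $\mathcal L_{\mu_i}(w)=\E_{Z\sim\mu_i}\ell(w,Z)$.

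\begin{definition}[Generalization error]
The generalization error of an output $W$ is
\[
\gen=\frac1{Nn}\sum_{i=1}^N\sum_{m=1}^n\E\big[\mathcal L_{\mu_i}(W)-\ell(W,Z^i_m)\big].
\]
\end{definition}

We bound it through the following standard consequence of the Donsker--Varadhan formula, where $\KL$ is relative entropy.

\begin{lemma}[Change of measure \cite{xu,bu}]\label{lem:dv}
If $\E_Q e^{\theta F}\le e^{\theta^2r^2/2}$ for all real $\theta$, then $|\E_PF|\le\sqrt{2r^2\KL(P\|Q)}$.
\end{lemma}

\subsubsection{Decentralized Federated Learning}
Let $\Th=[\theta_{i,j}]$ be a symmetric doubly stochastic matrix. Starting from $W^i_0=0$, in rounds $t=0,\dots,T-1$ device $i$ computes
\begin{equation}\label{eq:dfl}
W^i_{t+1}=\sum_{j=1}^N\theta_{i,j}W^j_t+u^i_t+\epsilon^i_t,\qquad
u^i_t=-\frac{\eta_t}{b}\sum_{m\in B^i_t}\nabla\ell(W^i_t,Z^i_m).
\end{equation}
The minibatches $B^i_t$ are uniform subsets of $[n]$ of size $b$, and $\epsilon^i_t\sim\cN(0,\sigma_i^2I_d)$. All of these are independent of each other and of $S$. The output is the average model $W=\frac1N\sum_iW^i_T$. We set
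\[
\sigma^2=\sum_i\sigma_i^2,\qquad s=\min_i\sigma_i>0,\qquad \sigma_{\max}=\max_i\sigma_i .
\]

\subsubsection{Communication Topology}
Let $\bP$ be the $N\times N$ matrix with all entries $1/N$, let $\mathbf e_i$ be the standard basis vectors, and let $\lambda=\|\Th-\bP\|$. We use two measures of mixing:
\[
\tau=\sum_{k=0}^{T-1}\delta_k\quad\text{with}\quad\delta_k=\frac12\max_{i,j}\|\Th^k(\mathbf e_i-\mathbf e_j)\|_1,
\qquad\text{and}\qquad \Lambda=\min\Big\{T,\frac1{1-\lambda}\Big\}.
\]
We call $\tau$ the mixing time. Since $\delta_0=1$ and $\delta_k\le\min\{1,\sqrt N\lambda^k\}$, we have $1\le\tau\le(2+\frac12\log N)/(1-\lambda)$. The complete graph with uniform weights has $\tau=1$. The star with edge weights $1/N$ has $\tau\le N$, and the ring with weights $1/3$ has $\tau=O(N^2)$.

\subsection{Generalization Analysis}
\begin{assumption}[Sub-Gaussian loss]\label{as:sg}
For all $w$ and $i$, $\ell(w,Z)$ is $R$-sub-Gaussian under $Z\sim\mu_i$.
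\end{assumption}
\begin{assumption}[Lipschitz loss]\label{as:lip}
For all $z$, $\ell(\cdot,z)$ is differentiable and $L$-Lipschitz.
\end{assumption}

Let $\xi_i^2=\sup_w\E_{Z\sim\mu_i}\|\nabla\ell(w,Z)-\nabla\mathcal L_{\mu_i}(w)\|^2$, so that $\xi_i\le L$. For a constant learning rate $\eta$, the bound asserted in \cite[Theorem~2]{wu} reads
\begin{equation}\label{eq:wu}
\gen^2\le\frac{R^2\lambda_T\mathcal V\eta^2T(T+1)}{\sigma^2N^3n}+\frac{2R^2\lambda_TdT}{N^3n}+\frac{2R^2\mathcal V\eta^2T}{\sigma^2Nn}.
\end{equation}
Here $\lambda_T=\sum_{k=1}^T\lambda^{2k}$ and $\mathcal V=\sum_i[\xi_i^2+L^2(4D_i^2+1)]$, where $D_i$ is the total variation distance between $\mu_i$ and $\frac1N\sum_j\mu_j$. Thus $NL^2\le\mathcal V\le6NL^2$. Each theorem below is followed by a sketch, and the full proofs are in the appendix.

\begin{theorem}[Generalization bound below the threshold]\label{thm1}
Let Assumptions~\ref{as:sg} and~\ref{as:lip} hold, and suppose that
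\begin{equation}\label{eq:cond}
\eta_tL\tau\le s/10\quad\text{for all }t.
\end{equation}
Then
\begin{equation}\label{eq:main}
\gen^2\le\frac{80R^2L^2}{n^2\sigma^2}\sum_{t=0}^{T-1}\eta_t^2 .
\end{equation}
If $\ell$ takes values in $[0,2R]$, then $L$ in \eqref{eq:main} can be replaced by $\frac1N\sum_i\xi_i$.
\end{theorem}

\emph{Proof sketch and Remark for Theorem~\ref{thm1}:}
We split the channel noise so that one part perturbs the argument of each gradient without entering later gossip steps, and a second part perturbs its value. Between these two perturbations, any bounded update becomes Lipschitz in Wasserstein distance. A third part, shared by all devices, is shifted to keep the averages of two runs equal. Under \eqref{eq:cond}, gossip removes the remaining disagreement faster than the gradients recreate it.

The right side of \eqref{eq:main} is at most $40/n$ times the last term of \eqref{eq:wu} alone. It contains neither $d$ nor $D_i$, and the topology enters only through \eqref{eq:cond}. The arguments of \cite{mou,li}, applied to the local trajectories, have $s^2$ in place of $\sigma^2\ge Ns^2$. For $\tau=1$, condition \eqref{eq:cond} has the same form as the learning-rate condition in \cite{li}.

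We next drop the condition on the learning rate.

\begin{theorem}[Generalization bound for all learning rates]\label{thm2}
Under Assumptions~\ref{as:sg} and~\ref{as:lip},
\begin{equation}\label{eq:univ}
\gen^2\le\frac{40R^2L^2\min\{n,bT\}}{n^2s^2}\sqrt{\frac{\Lambda}{N}}\;\sum_{t=0}^{T-1}\eta_t^2 .
\end{equation}
\end{theorem}

\emph{Proof sketch and Remark for Theorem~\ref{thm2}:}
We reveal the data and noisy copies of the local models of a random fraction $p$ of the devices, and use them to predict the sum of all updates. Revealing the copies costs information proportional to $pN\Lambda$. The prediction error costs information proportional to $1/p$. Balancing the two gives \eqref{eq:univ}. The idea of conditioning on a few random coordinates comes from the pinning arguments of \cite{mont,rt}. For comparison, the argument of \cite{pensia} gives $\gen^2=O(R^2L^2\sum_t\eta_t^2/(ns^2))$, which \eqref{eq:univ} improves by a factor of order at least $\sqrt{N/\Lambda}$.

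The proofs of Theorems~\ref{thm1} and~\ref{thm2} use Assumption~\ref{as:lip} only for training and Assumption~\ref{as:sg} only for evaluation. They therefore also cover a separate evaluation loss, such as the classification error. We now turn to lower bounds, in which $b=1$, $\eta_t=\eta>0$, and the value $R>0$ is part of the constructed instance.

\begin{theorem}[Optimality on every topology]\label{thm3}
Fix any $N,n,T,\Th,(\sigma_i),\eta,L$ that satisfy \eqref{eq:cond} and $T\ge N^2\tau\sigma_{\max}^2/\sigma^2$. There are distributions $\mu_i$ and a loss with values in $[0,2R]$, satisfying Assumptions~\ref{as:sg} and~\ref{as:lip}, such that
\[
\gen\ge\frac R{70}\min\Big\{1,\frac{\eta L\sqrt T}{n\sigma}\Big\}.
\]
If a separate evaluation loss is allowed, the condition on $T$ is not needed.
\end{theorem}

\emph{Proof sketch and Remark for Theorem~\ref{thm3}:}
Each sample pushes its own coordinate of the model upward. For equal noise levels the condition on $T$ is $T\ge N\tau$. Since $|\gen|\le2R$ for losses in $[0,2R]$, Theorems~\ref{thm1} and~\ref{thm3} determine the worst case of $|\gen|/R$ over such losses up to an absolute constant.

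\begin{theorem}[Failure of pooling above the threshold]\label{thm4}
Let $\sigma_i=s$ for all $i$. Fix $\alpha=\eta L/s$ and $\lambda\in(0,1)$ with
\begin{equation}\label{eq:super}
\frac{\alpha\lambda}{1-\lambda}>\sqrt{\pi/2}.
\end{equation}
There are $c,C>0$, depending only on $\alpha$ and $\lambda$, with the following property. For all $n\ge1$, $N\ge C$ and $C\log N\le T\le N/\log^3N$, there is an instance satisfying Assumptions~\ref{as:sg} and~\ref{as:lip}, with $\|\Th-\bP\|=\lambda$, $\tau\le1/(1-\lambda)$ and $d\le N$, for which
\[
\gen\ge\frac{cR}{n}\Big(\frac TN\Big)^{1/4}.
\]
The same loss is used for training and evaluation.
\end{theorem}

\emph{Proof sketch and Remark for Theorem~\ref{thm4}:}
The devices form clusters of size about $\sqrt{N/T}$. Under \eqref{eq:super} the mean of a cluster is unstable, so its devices come to push in a common direction that is correlated with their labels. Their joint push is large enough to show in the average model.

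On these instances \eqref{eq:wu} would give $\gen=O(R\sqrt{T/(Nn)})$, which is contradicted for fixed $n$ and large $N$. The proof in \cite{wu} bounds the second moment of a sum of $N$ gradient differences without cross terms, whereas here the gradients within a cluster are strongly correlated.

Together, the theorems describe a transition. Fix $\alpha$ and $\tau_0\ge2$, take equal noise levels and $b=1$, and consider the worst case of $|\gen|/R$ over topologies with $\tau\le\tau_0$ and $1/(1-\lambda)\le\tau_0$. If $\alpha\tau_0\le1/10$, it is $O(\sqrt T/(nN^{1/2}))$ for every $T$. If $\alpha\tau_0\ge3$, then \eqref{eq:super} holds for $\lambda=1-1/\tau_0$. At $T=\lceil C\log N\rceil$ the worst case then lies between constant multiples of
\[
\frac1{nN^{1/4}}\qquad\text{and}\qquad\frac{\log N}{nN^{1/4}} .
\]

\section{Method}
The threshold suggests a clipping rule that enforces pooling. In round $t$, each device projects every per-sample gradient onto the ball of radius $s/(10\tau\eta_t)$ before forming $u^i_t$. Lemma~\ref{lem:stab} in the appendix holds for arbitrary bounded update fields, so the proof of Theorem~\ref{thm1} applies with $s/(10\tau)$ in place of $\eta_tL$. Under Assumption~\ref{as:sg} alone, the clipped algorithm therefore satisfies
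\[
\gen^2\le\frac{80R^2}{n^2\sigma^2}\cdot\frac{Ts^2}{100\tau^2}\le\frac{R^2T}{\tau^2n^2N}.
\]
The rule needs no additional communication during training. Clipping may slow optimization, and we make no claim about the training error.

\section{Conclusion}
Below a learning rate of order $s/(L\tau)$, the average model in DFL benefits from the noise of the whole network and generalizes at the optimal rate on every topology. Above it, clusters can amplify their data, and the worst-case gain falls from $N^{1/2}$ to $N^{1/4}$. The threshold is sharp up to a constant in the worst case over topologies with a given mixing time, although a particular graph may tolerate larger steps. The exact constant remains open, as does the optimal dependence on $T$ and $\Lambda$ above the threshold.

\appendix
We regard $\mathbf W_t=(W^i_t)_i$, $u_t=(u^i_t)_i$ and similar arrays as $N\times d$ matrices. A bar denotes the average over devices, and $\Was_p$ is the $p$-Wasserstein distance.

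\subsection{Proof of Theorem~\ref{thm1}}

\begin{lemma}[Noise splitting]\label{lem:split}
Let $\nu^2=s^2/8$. The iteration \eqref{eq:dfl} can be realized as
\begin{equation}\label{eq:split}
\mathbf W_t=X_t+H_t+\zeta_t,\qquad X_{t+1}=\Th X_t+u_t+\tilde\epsilon_t,\qquad X_0=H_0=\zeta_0=0,
\end{equation}
where $\tilde\epsilon,\zeta,H$ are centered Gaussian arrays, independent of each other, of the data and of the minibatches. The $\tilde\epsilon^i_t\sim\cN(0,\sigma_i^2I_d/2)$ are independent, and so are the $\zeta^i_t\sim\cN(0,\nu^2I_d)$ for $1\le t\le T$. The laws of the arrays do not depend on the rule that defines $u_t$.
\end{lemma}
\begin{IEEEproof}
Write $\epsilon=\tilde\epsilon+\hat\epsilon$ with two i.i.d.\ summands. Let $G_0=0$ and $G_{t+1}=\Th G_t+\hat\epsilon_t$. The linear map $\mathbf A:(G_1,\dots,G_T)\mapsto(G_{t+1}-\Th G_t)_{t<T}$ is invertible and has norm at most $2$. Hence
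\[
\operatorname{Cov}(G)\succeq\tfrac{s^2}2(\mathbf A^\top\mathbf A)^{-1}\succeq\nu^2I .
\]
So $G$ can be generated as $H+\zeta$ with $\operatorname{Cov}(H)=\operatorname{Cov}(G)-\nu^2I$. Set $X_t=\mathbf W_t-G_t$.
\end{IEEEproof}

The next lemma uses the dynamic formulation of optimal transport, as is done for smoothed Wasserstein distances in \cite{nietert}.

\begin{lemma}[Smoothed transport]\label{lem:w2}
Let $Q_0,Q_1$ be probability measures on $\{\|x\|\le a\}\subset\mathbb R^d$, and let $\gamma=\cN(0,v^2I_d)$. Then
$\Was_2(Q_0*\gamma,Q_1*\gamma)\le e^{2a^2/v^2}\Was_1(Q_0,Q_1)$.
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be the density of $\gamma$, let $Q_\theta=(1-\theta)Q_0+\theta Q_1$, and let $p_\theta=Q_\theta*\varphi$. Take a $\Was_1$-optimal coupling $(U_0,U_1)$ and put
\[
U_r=(1-r)U_0+rU_1,\qquad F(x)=\E\int_0^1(U_1-U_0)\varphi(x-U_r)\,dr .
\]
Then $\nabla\cdot F=p_0-p_1$, so $\partial_\theta p_\theta+\nabla\cdot F=0$. For a solution of this continuity equation, the Benamou--Brenier inequality \cite[Theorem~8.3.1]{ags} states that
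\[
\Was_2(p_0,p_1)\le\int_0^1\Big(\int\frac{\|F\|^2}{p_\theta}\,dx\Big)^{1/2}d\theta .
\]
For $\|y\|\le a$, convexity of $1/x$ gives
\[
\int\frac{\varphi(x-y)^2}{p_\theta(x)}dx\le\iint\frac{\varphi(x-y)^2}{\varphi(x-y')}\,dx\,Q_\theta(dy')=\int e^{\|y-y'\|^2/v^2}Q_\theta(dy')\le e^{4a^2/v^2}.
\]
By Minkowski's inequality, $(\int\|F\|^2/p_\theta)^{1/2}\le e^{2a^2/v^2}\E\|U_1-U_0\|$.
\end{IEEEproof}

The following lemma is the main step. Shifting the noise to keep two runs together is a known technique \cite{feldman,ac}. Here only the averages are kept together.

\begin{lemma}[Stability of the average model]\label{lem:stab}
In \eqref{eq:dfl}, replace each map $\eta_t\nabla\ell(\cdot,Z^j_m)$ by a fixed measurable vector field of norm at most $a=s/(10\tau)$. Consider two such runs that differ only at one sample of device $i$, whose fields are $g_t$ in the first run and $g'_t$ in the second. Their outputs satisfy
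\[
\KL(P_W\|P_{W'})\le\frac{10}{n^2\sigma^2}\sum_{t=0}^{T-1}\E\|g_t(W^i_t)-g'_t(W^i_t)\|^2,
\]
where the expectation is over the first run.
\end{lemma}
\begin{IEEEproof}
Use \eqref{eq:split} and fix $H$. Split $\tilde\epsilon^j_t$ into two independent halves. Call the first $\omega^j_t\sim\cN(0,\sigma_j^2I_d/4)$, and let $\Xi_t\sim\cN(0,\sigma^2I_d/4)$ be the sum over $j$ of the second halves. With $\pi_j=\sigma_j^2/\sigma^2$, Gaussian regression gives
\[
\tilde\epsilon^j_t=\omega^j_t+\pi_j\Xi_t+\rho^j_t,
\]
where $\omega_t,\Xi_t,\rho_t$ are independent and $\sum_j\rho^j_t=0$. Put $V^j_t=u^j_t+\omega^j_t$ and $Y_t=\sum_jV^j_t+\Xi_t$. Then
\begin{equation}\label{eq:XY}
X^j_{t+1}=(\Th X_t)^j+V^j_t+\pi_j\Big(Y_t-\sum_lV^l_t\Big)+\rho^j_t,\qquad
W=\frac1N\sum_tY_t+\bar H_T+\bar\zeta_T .
\end{equation}

\emph{Step 1: one update.}
Given the past, the $V^j_t$ are independent over $j$, with laws $K^j_t(X^j_t)$ that depend only on $X^j_t$. Write $K'^j_t$ for the kernels of the second run, and let $c_0=e^{0.08}$. Since $a\le s/10$ and $\omega^j_t$ has variance at least $s^2/4$, Lemma~\ref{lem:w2} applies with constant $c_0$.

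For $t\ge1$, the laws of $x+\zeta^j_t$ and $x'+\zeta^j_t$ are at total variation distance at most $\|x-x'\|/(\sqrt{2\pi}\nu)$. The same then holds for the resulting laws of $u^j_t$, whose $\Was_1$ distance is at most $2a$ times this. Therefore
\begin{equation}\label{eq:kappa}
\Was_2(K'^j_t(x),K'^j_t(x'))\le\kappa\|x-x'\|,\qquad\kappa=\frac{4c_0a}{\sqrt\pi s},\qquad 2\kappa\tau=\frac{8c_0}{10\sqrt\pi}<\frac12 .
\end{equation}
For $j\ne i$ we have $K^j_t=K'^j_t$. At device $i$, the changed sample is drawn with probability $b/n$ and has weight $1/b$. Coupling with the same minibatch and the same $\zeta^i_t$, Lemma~\ref{lem:w2} gives, for all $t\ge0$,
\begin{equation}\label{eq:src}
\Was_2(K^i_t(x),K'^i_t(x))\le\frac{c_0}n\,\E_\zeta\|(g_t-g'_t)(x+H^i_t+\zeta^i_t)\| .
\end{equation}

\emph{Step 2: two laws on a common space.}
Construct $(X_t,X'_t)$ as follows. In round $t$, draw the pairs $(V^j_t,V'^j_t)$ independently over $j$ from $\Was_2$-optimal couplings of $K^j_t(X^j_t)$ and $K'^j_t(X'^j_t)$. These couplings can be chosen measurably \cite[Corollary~5.22]{villani}. Draw $\rho_t$ independently, and then draw
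\[
Y_t\sim\cN\Big(\sum_jV^j_t,\tfrac{\sigma^2}4I_d\Big)\ \text{under }\mathbb P,\qquad
Y_t\sim\cN\Big(\sum_jV'^j_t,\tfrac{\sigma^2}4I_d\Big)\ \text{under }\mathbb P'.
\]
Update $X$ by \eqref{eq:XY}, and $X'$ by the same formula with $V'$ in place of $V$ and the same $Y_t,\rho_t$. Under $\mathbb P$, $(X,Y)$ has the law of the first run. Under $\mathbb P'$, $(X',Y)$ has the law of the second. The output is the same function of $Y$ and the independent variable $\zeta_T$ in both cases. Let $e_t=\sum_j\|V^j_t-V'^j_t\|_{L^2(\mathbb P)}$. Data processing and the chain rule give
\begin{equation}\label{eq:kl}
\KL(P_{W|H}\|P_{W'|H})\le\KL(\mathbb P\|\mathbb P')=\frac2{\sigma^2}\sum_t\E_{\mathbb P}\Big\|\sum_j(V^j_t-V'^j_t)\Big\|^2\le\frac2{\sigma^2}\sum_te_t^2 .
\end{equation}

\emph{Step 3: the disagreement.}
By \eqref{eq:XY}, with $\boldsymbol\pi=(\pi_j)_j$,
\[
X_t-X'_t=\sum_{r<t}\sum_l\Th^{t-1-r}(\mathbf e_l-\boldsymbol\pi)(V^l_r-V'^l_r)^\top .
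\]
As $\boldsymbol\pi$ is a probability vector, $\|\Th^k(\mathbf e_l-\boldsymbol\pi)\|_1\le2\delta_k$. Hence $\sum_j\|X^j_t-X'^j_t\|_{L^2(\mathbb P)}\le2\sum_{r<t}\delta_{t-1-r}e_r$. By \eqref{eq:kappa}, \eqref{eq:src}, the triangle inequality and Jensen's inequality,
\[
e_t\le2\kappa\sum_{r<t}\delta_{t-1-r}e_r+f_t,\qquad f_t^2=\frac{c_0^2}{n^2}\E\big[\|(g_t-g'_t)(W^i_t)\|^2\,\big|\,H\big].
\]
This also holds at $t=0$, where $X_0=X'_0$ and \eqref{eq:kappa} is not needed. Young's convolution inequality yields $\|e\|_2\le2\kappa\tau\|e\|_2+\|f\|_2$, so $\|e\|_2\le2\|f\|_2$. Insert this in \eqref{eq:kl}, average over $H$ using the convexity of $\KL$, and note that $8c_0^2<10$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Fix $i,m$ and let $F(w,S)=\mathcal L_{\mu_i}(w)-\ell(w,Z^i_m)$. Let $W^\circ$ be the output when the update field of $Z^i_m$ is replaced by its mean under $\mu_i$. This run is independent of $Z^i_m$, so $F(W^\circ,S)$ is centered and $R$-sub-Gaussian. The two fields differ by at most $2\eta_tL$. By Lemma~\ref{lem:stab},
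\[
\KL(P_{W,S}\|P_{W^\circ,S})\le\frac{40L^2}{n^2\sigma^2}\sum_t\eta_t^2 .
\]
Lemma~\ref{lem:dv} and averaging over $i,m$ prove \eqref{eq:main}.

Now let $0\le\ell\le2R$, and apply Lemma~\ref{lem:stab} with the modified run as the first run. Its iterates are independent of $Z^i_m$, so $\KL(P_{W^\circ,S}\|P_{W,S})\le10\xi_i^2\sum_t\eta_t^2/(n^2\sigma^2)$. Since $|F|\le2R$, Pinsker's inequality gives $|\E F(W,S)|^2\le80R^2\xi_i^2\sum_t\eta_t^2/(n^2\sigma^2)$. Take square roots and average over $i,m$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm2}}
\begin{IEEEproof}
Let $\mathcal E=L^2\sum_t\eta_t^2/s^2$ and use \eqref{eq:split}.

\emph{Step 1: the average and the deviations.}
Since $\operatorname{diag}(\sigma_i^2)\succeq s^2\bP$, we can write $\tilde\epsilon^i_t=\Xi_t/N+\rho^i_t$, where the $\Xi_t\sim\cN(0,Ns^2I_d/2)$ are independent of each other and of the Gaussian array $\rho$. Let $\cC$ collect $H$, $\rho$ and all minibatches. Define
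\[
Y_t=\sum_iu^i_t+\Xi_t,\qquad \Delta_{t+1}=\Th\Delta_t+(I-\bP)u_t,\qquad\Delta_t=0\ \text{ for }t\le0 .
\]
The difference $O_t=X_t-\Delta_t$ satisfies $O^i_{t+1}=(\Th O_t)^i+Y_t/N+\rho^i_t$, so it is determined by $(\cC,Y_{<t})$. It follows that
\[
u^i_t=h^i_t(\Delta^i_t+\zeta^i_t)
\]
for a function $h^i_t$ that is determined by $(S_i,\cC,Y_{<t})$ and bounded in norm by $\eta_tL$. Also $\bar\Delta_T=0$, so $W$ is a function of $(\cC,Y,\zeta_T)$. Thus $I(S_i;W|\cC)\le I(S_i;Y|\cC)$.

Let $q=(1-1/\Lambda)^2$. We claim that
\begin{equation}\label{eq:filter}
\sum_{t<T}\|\Delta_t-q\Delta_{t-2}\|_F^2\le16\sum_{t<T}\|u_t\|_F^2\le16Ns^2\mathcal E .
\end{equation}
Diagonalize $\Th$ on the range of $I-\bP$. Along an eigenvector with eigenvalue $\theta$, where $|\theta|\le\lambda$, the sequence $\Delta_t-q\Delta_{t-2}$ is the convolution of $(I-\bP)u_{t-1}$ with $(1,\theta,\theta^2-q,\theta(\theta^2-q),\dots)$. The first $T$ terms of this kernel have $\ell_1$ norm at most $2+|\theta^2-q|\sum_{k<T}|\theta|^k$. If $\theta^2\le q$, the second summand is at most $(1-\theta^2)/(1-|\theta|)\le2$. If $\theta^2>q$, then $\Lambda=T$ and it is at most $(1-q)T\le2$. Young's inequality proves \eqref{eq:filter}.

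\emph{Step 2: a predictor.}
Let $A\subseteq[N]$ contain each device independently with probability $p=1/(8\sqrt{N\Lambda})$. For each $i$, let $\chi^i_0=0$, let $\chi^i_1,\chi^i_2$ be i.i.d.\ $\cN(0,\nu^2I_d)$, and for $t\ge3$ let $\chi^i_t-q\chi^i_{t-2}$ be a fresh $\cN(0,(1-q^2)\nu^2I_d)$ variable. The set $A$ and the sequences $\chi^i$ are independent of each other and of everything else. Note that $\chi^i_t$ has the same law as $\zeta^i_t$. Put
\[
M^i_t=\Delta^i_t+\chi^i_t,\qquad\hat U_t=\frac1p\sum_{i\in A}h^i_t(M^i_t).
\]
Conditioning on $(S,\cC,\zeta_{<t},\Xi_{<t})$ fixes $\Delta_t$ and all $h^i_t$. Under this conditioning, the variables $u^i_t$ and $p^{-1}1_{\{i\in A\}}h^i_t(M^i_t)$, for $i\in[N]$, are all independent, and the two with the same index have the same mean. Hence
\begin{equation}\label{eq:pred}
\E\Big\|\sum_iu^i_t-\hat U_t\Big\|^2\le N\eta_t^2L^2(1+1/p).
\end{equation}

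\emph{Step 3: the information.}
Consider the sequence $Y_0,M^A_1,Y_1,\dots,M^A_{T-1},Y_{T-1}$, where $M^A_t=(M^i_t)_{i\in A}$. Given $(S,\cC,A,\zeta)$ and the preceding entries, each entry is Gaussian:
\begin{itemize}
\item $Y_t$ has mean $\sum_iu^i_t$ and covariance $Ns^2I_d/2$;
\item for $t=1,2$, the $M^i_t$ are independent with means $\Delta^i_t$ and covariance $\nu^2I_d$;
\item for $t\ge3$, they are independent with means $qM^i_{t-2}+\Delta^i_t-q\Delta^i_{t-2}$ and covariance $(1-q^2)\nu^2I_d$.
\end{itemize}
Define a reference law with the same covariances and with means $\hat U_t$, $0$ and $qM^i_{t-2}$, respectively. It depends only on $(S_A,A,\cC)$, where $S_A=(S_i)_{i\in A}$. Conditional mutual information is at most the expected relative entropy to any such reference law. Using the chain rule, \eqref{eq:filter}, \eqref{eq:pred} and $1-q^2\ge1/\Lambda$, we obtain
\[
I(S;Y|S_A,A,\cC)\le\Big(1+\frac1p\Big)\mathcal E+\frac{p\Lambda}{2\nu^2}\,16Ns^2\mathcal E=(1+16\sqrt{N\Lambda})\mathcal E .
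\]
The datasets are independent, so for each fixed set $A$ we have $I(S;Y|S_A,\cC)\ge\sum_{i\notin A}I(S_i;Y|\cC)$. Averaging over $A$ and using $1-p\ge7/8$ gives
\begin{equation}\label{eq:mi}
\sum_iI(S_i;W|\cC)\le20\sqrt{N\Lambda}\,\mathcal E .
\end{equation}

Given $\cC$, device $i$ uses a fixed set of at most $n_0=\min\{n,bT\}$ samples. The other samples contribute zero to $\gen$. For fixed $w$, the sum of $\mathcal L_{\mu_i}(w)-\ell(w,Z^i_m)$ over the used samples is centered and $R\sqrt{n_0}$-sub-Gaussian. Lemma~\ref{lem:dv} and Jensen's inequality give $\gen^2\le\frac{2R^2n_0}{n^2N}\sum_iI(S_i;W|\cC)$, and \eqref{eq:mi} completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm3}}
\begin{IEEEproof}
Set $x=\eta L\sqrt T/(n\sigma)$, $v=\sigma\sqrt T/N$ and $r=8v(1+x)$. Then $vx=\eta LT/(Nn)$, and the condition on $T$ says that $\sigma_{\max}\sqrt\tau\le v$. Choose an odd $C^1$ function $\psi$ with $0\le\psi'\le1$, $|\psi|\le2r$ and $\psi(y)=y$ on $[-r,r]$. Let $\mathcal Z=[N]\times[M]$ index the coordinates of $w$, let $\mu_i$ be uniform on $\{i\}\times[M]$, and set
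\[
\ell(w,z)=L(2r-\psi(w_z)),\qquad R=2Lr .
\]
Both assumptions hold, the first by Hoeffding's lemma.

As $M\to\infty$, with probability tending to one the training samples are distinct and a test sample differs from all of them. An unsampled coordinate follows the pure noise recursion $G_{t+1}=\Th G_t+\epsilon_t$. The coordinate of a sample of device $i$ also receives, at that device, the drift $\eta L\beta_t\psi'(w^i_t)$. Here $w^i_t$ is its local value and the $\beta_t$ are i.i.d.\ Bernoulli$(1/n)$. Thus $\gen$ converges to the average over $i$ of
\begin{equation}\label{eq:lb}
L\,\E\Big[\psi\Big(\bar G_T+\frac{\eta L}N\sum_t\beta_t\psi'(w^i_t)\Big)-\psi(\bar G_T)\Big].
\end{equation}
Define
\[
J_t=|G^i_t|+\eta L\sum_{k<t}(\Th^k)_{ii}\beta_{t-1-k},\qquad J=|\bar G_T|+\frac{\eta L}N\sum_t\beta_t .
\]
We have $|w^i_t|\le J_t$, and both arguments of $\psi$ in \eqref{eq:lb} are at most $J$ in absolute value. Since $\psi$ is nondecreasing, \eqref{eq:lb} is at least
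\[
\frac{\eta L^2}{Nn}\sum_t\Pr(J_t\le r,\ J\le r\mid\beta_t=1).
\]
The entries $(\Th^k)_{ij}-1/N$ sum to zero over $j$, and their absolute values sum to at most $2\delta_k$. Each is therefore at most $\delta_k\le1$ in absolute value. With \eqref{eq:cond}, this gives
\[
\E[J_t|\beta_t=1]\le v+\sigma_{\max}\sqrt{2\tau}+vx+\eta L\tau\le2.6v+vx,\qquad
\E[J|\beta_t=1]\le v+vx+\eta L/N\le1.1v+vx .
\]
The sum is at most $r/2$, so each probability above is at least $1/2$ by Markov's inequality. Hence \eqref{eq:lb} is at least $Lvx/2=Rx/(32(1+x))\ge R\min\{1,x\}/64$. A large $M$ proves the first claim.

For the second claim, evaluate with this loss but train with the one in which $r$ is replaced by $r'$. The event $J_t\le r$ becomes $J_t\le r'$, whose probability tends to one as $r'\to\infty$. The bound on $J$ did not use the condition on $T$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm4}}
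\begin{IEEEproof}
All constants in this proof depend only on $\alpha$ and $\lambda$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\emph{Step 1: an unstable map.}
On $[-1,1]\times\mathbb R$ define
\[
\Gamma(m,h)=\Big((1+m)\Phi(h+\alpha)+(1-m)\Phi(h-\alpha)-1,\ \ \lambda(h+\alpha m)\Big).
\]
This map is nondecreasing in both arguments and fixes the origin. Its Jacobian there is the positive matrix
\[
\mathbf J=\begin{pmatrix}2\Phi(\alpha)-1&2\varphi(\alpha)\\ \lambda\alpha&\lambda\end{pmatrix}.
\]
From $1-\Phi(\alpha)\le\sqrt{\pi/2}\,\varphi(\alpha)$ and \eqref{eq:super} we get
\[
\det(I-\mathbf J)=2(1-\Phi(\alpha))(1-\lambda)-2\varphi(\alpha)\lambda\alpha<0 .
\]
So the Perron eigenvalue of $\mathbf J$ is $1+3g$ for some $g>0$, with a positive eigenvector $\mathbf v=(v_1,v_2)$. Choose $r_*>0$ with $r_*v_1\le1$ such that, componentwise,
\begin{equation}\label{eq:grow}
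\Gamma(r\mathbf v)\ge(1+2g)r\mathbf v\qquad\text{for }0\le r\le r_* .
\end{equation}

\emph{Step 2: the instance.}
Let $K=\lceil\frac{6}{\alpha r_*v_1}\sqrt{N/T}\rceil$ and $d=\lfloor N/K\rfloor$. For large $N$ we have $K\le N/T$, $d\ge2$ and $dK\ge N/2$, and $K$ is at least a constant times $\log^{3/2}N$. Divide the devices into $d$ clusters of size $K$ and, if needed, one leftover block. Let $\mathbf B$ average within each block, and set $\Th=\lambda\mathbf B+(1-\lambda)\bP$. Then $\|\Th-\bP\|=\lambda$ and $\delta_k=\lambda^k$.

A sample of device $i$ is $(i,y)$ with $y$ uniform on $\{-1,1\}$. For small $\varepsilon>0$, take a nonnegative $1$-Lipschitz $C^1$ function $\psi$ with $\psi'(x)=-\sgn x$ for $\varepsilon\le|x|\le1/\varepsilon$. Set
\[
\ell(w,(i,y))=L\psi(w_k+\varepsilon y)\quad\text{if $i$ is in cluster }k,
\]
and $\ell=0$ on the leftover block. Both assumptions hold with $R=L\varepsilon$.

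In round $0$, a device in cluster $k$ adds $\eta Ly$ to coordinate $k$, where $y$ is its sampled label. Whenever $2\varepsilon\le|w_k|\le1/\varepsilon-\varepsilon$, its update is $\eta L\sgn w_k$, and
\[
\mathcal L_{\mu_i}(w)-\ell(w,(i,y))=Ry\sgn w_k .
\]
The left side is at most $R$ in absolute value for every $w$. Fix one cluster $\mathcal K$ and measure its coordinate in units of $s$. Consider the recursion
\begin{equation}\label{eq:sign}
w^j_{t+1}=(\Th w_t)^j+\alpha y^j_t1_{\{j\in\mathcal K\}}+\epsilon^j_t,\qquad w_0=0,\qquad\epsilon^j_t\sim\cN(0,1),
\end{equation}
where $y^j_0$ is the label sampled in round $0$ and $y^j_t=\sgn w^j_t$ for $t\ge1$. Almost surely $\bar w_T$ and all $w^j_t$ with $t\ge1$ are nonzero, so the true run agrees with \eqref{eq:sign} once $\varepsilon$ is small enough. Labels not sampled in round $0$ do not enter \eqref{eq:sign}. With $m_t=\frac1K\sum_{j\in\mathcal K}y^j_t$, bounded convergence gives
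\begin{equation}\label{eq:limit}
\lim_{\varepsilon\to0}\frac{\gen}R=\frac{dK}{Nn}\,\E[m_0F(m_0)],\qquad F(m)=\E[\sgn\bar w_T\mid m_0=m].
\end{equation}
For fixed noise, $\bar w_T$ is nondecreasing in each $y^j_0$. The law of \eqref{eq:sign} is symmetric under permutations of $\mathcal K$ and under a global change of sign. Hence $F$ is nondecreasing and odd, and $mF(m)\ge0$ for all $m$.

\emph{Step 3: amplification.}
We show that $F(m)\ge1/2$ for $m\ge A_1/\sqrt K$, with a suitable constant $A_1$. Condition on the initial labels. Let $h_t$ be the common value of $(\Th w_t)^j$ on $\mathcal K$, and let $\bar G_t=\sum_{k<t}\bar\epsilon_k\sim\cN(0,t/N)$. From \eqref{eq:sign},
\begin{align}
\bar w_t&=\frac{\alpha K}N\sum_{k<t}m_k+\bar G_t,\label{eq:avg}\\
(m_{t+1},h_{t+1})&=\Gamma(m_t,h_t)+\Big(0,\ \frac{(1-\lambda)\alpha K}N\sum_{k\le t}m_k\Big)+\mathbf z_t .\label{eq:mf}
\end{align}
Given the past, the first component of $\mathbf z_t$ is a centered average of $K$ independent signs. The second is $\frac\lambda K\sum_{j\in\mathcal K}\epsilon^j_t+(1-\lambda)\bar G_{t+1}$, a centered Gaussian whose variance is at most $1/K$ because $T/N\le1/K$. For $x>0$, each component is therefore below $-x$ with probability at most $e^{-Kx^2/2}$.

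Let $r_t=\min\{r_*,(1+g)^tA_0/\sqrt K\}$ and $c_1=g^2\min\{v_1,v_2\}^2/2$. The event $\Omega$ that $\mathbf z_t\ge-gr_t\mathbf v$ for all $t<T$ fails with probability at most
\[
2\sum_{t\ge0}e^{-c_1A_0^2(1+g)^{2t}}+2Te^{-c_1r_*^2K}.
\]
This is at most $1/8$ for a large constant $A_0$ and all large $N$. Since $\Gamma(m,0)=m\,(2\Phi(\alpha)-1,\lambda\alpha)$, we can choose $A_1$ so that $m_0\ge A_1/\sqrt K$ implies $\Gamma(m_0,0)\ge(1+2g)r_0\mathbf v$.

For such $m_0$ and on $\Omega$, induction gives $(m_t,h_t)\ge r_t\mathbf v$ for $1\le t\le T$. Indeed, the first term in \eqref{eq:mf} is at least $(1+2g)r_t\mathbf v$, by the choice of $A_1$ when $t=0$ and by monotonicity and \eqref{eq:grow} afterwards. The second term is nonnegative, the third is at least $-gr_t\mathbf v$, and $(1+g)r_t\ge r_{t+1}$.

If $C$ is large, then $r_t=r_*$ for $t\ge T/2$, so $\sum_{t<T}m_t\ge r_*v_1T/3$. By \eqref{eq:avg} and the choice of $K$, we get $\bar w_T\ge2\sqrt{T/N}+\bar G_T$ on $\Omega$. Thus $\bar w_T>0$ with probability at least $7/8-\Phi(-2)>3/4$, which shows $F(m_0)\ge1/2$.

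By the central limit theorem, $\Pr(m_0\ge A_1/\sqrt K)$ is bounded below by a positive constant for large $K$. The limit in \eqref{eq:limit} is therefore at least a constant times $1/(n\sqrt K)$. Since $K=O(\sqrt{N/T})$, a small enough $\varepsilon$ gives the theorem.
\end{IEEEproof}

\end{document}
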